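# Target-Oblivious Sleep Scheduling for Sensor Surveillance Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether the sleep schedule of a surveillance system needs to know where the targets are. There are $n$ sensors with disk ranges in the plane. Each watches one target at a time, and each target needs $k$ watchers. For a given horizon, we fix the waking times before the targets appear, and only the aiming is chosen later. The schedule must serve every target set that a tailor-made schedule could watch with $K$ sensors per target. For equal ranges, $K=192k+1024$ suffices, and the schedule can be computed in polynomial time. For arbitrary ranges, a schedule with $K=64k+O(\log\log n)$ exists. This order is optimal: $K=\Omega(\log\log n)$ can be necessary for $k=1$, even with identical batteries and ranges that are arbitrarily close to equal. These bounds concern sensing energy. Data forwarding can be added at a further constant loss when sensors that see a common point can communicate at a cost comparable to that of sensing.

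**Index Terms**—Lifetime, sleep scheduling, sensor network, surveillance system, matching, epsilon-net.

## 1 Introduction

A surveillance network lasts long because most of its sensors sleep most of the time. Liu, Wan, and Jia [1] found the optimal schedule for systems in which a sensor watches one target at a time and every target needs $k$ watchers. Their method takes the target positions as input. It computes a workload matrix and decomposes it into matchings, which the base station (BS) distributes at initialization.

Their typical targets are cargo containers, and the cameras of a yard may well be programmed before the containers arrive. An awake camera can be told where to point, but a sleeping one may be unable to listen. We therefore ask whether the sleep schedule can be fixed once for all target sets, with the number of targets, their positions, and $k$ unknown.

It is not enough that each target be seen by many awake sensors, because different targets may be seen by the same ones. The awake sensors must satisfy Hall's matching condition for all feasible target sets at once.

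We call a sleep schedule *$(K,k)$-universal* if it provides $k$ watchers per target whenever a schedule that knows the targets could provide $K$ for the same horizon. For disk ranges in the plane, we determine the best $K$ up to a constant factor.

1. With equal ranges, one schedule is $(192k+1024,\,k)$-universal for all $k$ (Theorem 1).
2. With arbitrary ranges, one schedule is $(64k+O(\log\log n),\,k)$-universal for all $k$ (Theorem 2).
3. With ranges in $[1-\eta,1]$, for any $\eta>0$, there are systems that require $K=\Omega(k+\log\log n)$ (Theorem 4).

Independent sampling gives $K=O(k+\log n)$, and we know of no better earlier bound. If a sensor could watch everything in its range at once, a constant would suffice for arbitrary disks and $k=1$ [6]. Thus the $\log\log n$ term needs both unequal ranges and the rule of one target per sensor.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 constructs the schedules and treats lifetime and routing. Section 5 gives a small example and the lower bound, and Section 6 concludes.

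## 2 Related Work

The method of [1] also covers $k=1$ [2], and it has been extended to sensors that watch several targets [3]. In all three papers the targets are given.

Schedules that cover every point of a region have been studied through the decomposition of multiple coverings [4]. Varadarajan [5] introduced quasi-uniform sampling, which selects each disk with small probability and still covers every deeply covered point. Chan, Grant, Könemann, and Sharpe [6] made its loss constant, and Bansal and Pruhs [7] extended it to multiple covering. These are the closest results to ours. They control the sensors that see one point, whereas we must control the sensors that see any of an unbounded number of points. General sampling methods, such as the $\varepsilon$-net theorem [8] and Quanrud's sparsification of matroids [9], oversample by a logarithmic factor.

We borrow several ideas. The reduction from unit disks to an ordered structure in each grid square follows Pach and Pálvölgyi [10] and Keszegh and Pálvölgyi [11]. Peeling layers is familiar from the coloring of halfplanes [12]. Lemma 3 is extracted from Chan's dynamic convex hull structure [13], [14], and forcing a sensor to repair a bad sample comes from [5], [6]. The lower bound encodes an online game in a geometric instance, as Krawczyk and Walczak [15] do for graph coloring. It realizes a tree by disks, as in [16].

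## 3 System Model and Problem Statement

The notation is as follows. Logarithms are binary.

- $S$ = set of sensors, with $n=|S|$.
- $o_i,\ r_i$ = position and range of sensor $i$. It *sees* the points at distance at most $r_i$ from $o_i$.
- $b_i$ = total time for which sensor $i$ can be awake.
- $L$ = horizon.
- $p_i=\min(1,b_i/L)$. For any weights, $p(X)$ means $\sum_{i\in X}p_i$.
- $S(t)$ = set of sensors that see the point $t$, called its *view*.
- $S(J)=\bigcup_{t\in J}S(t)$ for a set $J$ of targets. Targets may coincide.

As in [1], a sensor watches at most one target at a time and can be re-aimed instantly. Routing is postponed to Section 4.4.

A finite target set $T$ is *$K$-feasible* if some schedule watches each of its targets with $K$ sensors throughout $[0,L]$. Adding up the watching time shows that such a set satisfies

$$p(S(J))\ge K|J|\qquad\text{for all }J\subseteq T.\tag{1}$$

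A *sleep schedule* divides $[0,L]$ into finitely many sessions and names the awake sensors of each, so that sensor $i$ is awake for at most $b_i$ in total. It *$k$-serves* $T$ if, in each session, the targets can be given disjoint sets of $k$ awake sensors that see them. It is *$(K,k)$-universal* if it $k$-serves every $K$-feasible set.

Our problem is to find a universal schedule with $K$ as small as possible, given only the sensors and $L$.

## 4 Our Solutions

We first reduce the problem to choosing a random set of sensors. We then solve the special case of equal ranges and the general case, and finally return to lifetime and routing.

### 4.1 Reduce to a Random Awake Set

**Lemma 1.** *Let $A\subseteq S$ be a random set with $\Pr[i\in A]\le p_i$ for all $i$. Suppose that every outcome satisfies*

$$p(S(J))\le \kappa\,|A\cap S(J)|+\mu|J|\qquad\text{for all finite }J,\tag{2}$$

*where $\kappa>0$. Then one sleep schedule with at most $n+1$ sessions $k$-serves every $T$ satisfying (1), for all $k$ and all $K\ge\kappa k+\mu$.*

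**Proof.** By Carathéodory's theorem, we may assume that $A$ has at most $n+1$ outcomes. Give each outcome a session of length $L$ times its probability. This respects the batteries. By (1) and (2), $|A\cap S(J)|\ge k|J|$ for all $J\subseteq T$. Apply Hall's theorem with $k$ copies of each target. □

### 4.2 A Special Case: Equal Ranges

Inside a small square, the views from one side will turn out to be prefixes of a sequence of orders with a simple structure. Call linear orders $<_1,\dots,<_M$ on a set $X$ *single-crossing* if each pair of elements changes its relative order at most once along the sequence.

The following algorithm peels $X$ into shells and samples each shell evenly.

**PeelShells Algorithm**

**Input:** single-crossing orders on $X$ and weights $q_i\in[0,1]$.
**Output:** a random set $A\subseteq X$.

**Begin**

1. Set $X_1=X$. For $a=1,2,\dots$, while $q(X_a)\ge2$, perform Steps 2–4.
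2. Let $B_a(\theta)$ be the shortest prefix of $X_a$ under $<_\theta$ with weight at least 2. Its weight is less than 3. Put $\Sigma_a=\bigcup_\theta B_a(\theta)$ and $X_{a+1}=X_a\setminus\Sigma_a$.
3. For $i\in\Sigma_a$, let $\lambda_i$ and $\rho_i$ be the smallest and largest $\theta$ with $i\in B_a(\theta)$.
4. Sort $\Sigma_a$ once by $\lambda$ and once by $\rho$. Choose $A\cap\Sigma_a$ at random so that $\Pr[i\in A]=q_i$, and so that every prefix $W$ of either list has $|A\cap W|\in\{\lfloor q(W)\rfloor,\lceil q(W)\rceil\}$.

**End**

Step 4 is possible because the incidence matrix of a union of two chains of sets is totally unimodular [17]. The vector $q$ is therefore a convex combination of 0/1 vectors satisfying these bounds, and the combination can be computed in polynomial time.

**Lemma 2.** *Let $U$ be a union of $j$ sets, each a prefix of $X$ under one of the orders. Every outcome of PeelShells satisfies*
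$$q(U)\le 12|A\cap U|+16j.$$

**Proof.** Let $I_a(\theta)=\{i\in\Sigma_a:\lambda_i\le\theta\le\rho_i\}$. This set is obtained from a prefix of the $\lambda$-list by removing a prefix of the $\rho$-list contained in it. The same kind of difference describes any contiguous part of either list. For all such sets $F$, Step 4 gives

$$|A\cap F|>q(F)-2.\tag{3}$$

Since $I_a(\theta)\supseteq B_a(\theta)$, the set $A$ meets every $I_a(\theta)$.

Each of the $j$ sets $P$ is a prefix under some order $<_{\theta(P)}$. Call $P$ *deep at $a$* if $I_a(\theta(P))\subseteq P$.

Suppose that $P$ is not deep at $a$, and take $i\in I_a(\theta(P))\setminus P$. Every element of $P\cap X_a$ precedes $i$ at $\theta(P)$. By single crossing, it also precedes $i$ at $\lambda_i$ or at $\rho_i$. Hence
$$P\cap X_a\subseteq B_a(\lambda_i)\cup B_a(\rho_i).$$
This part of $P$ has weight less than 6, and $P$ misses $X_{a+1}$.

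It follows that the shells at which $P$ is deep form an initial segment. Outside them $P$ has weight less than 6, since the final remainder weighs less than 2. Let $U_a$ be the part of $\Sigma_a$ covered by the prefixes that are deep at $a$. Then

$$q(U)\le 6j+\sum_a q(U_a).\tag{4}$$

*Weight in one shell.* Fix $a$ and put $Z=\Sigma_a\setminus U_a$. No interval $[\lambda_z,\rho_z]$ with $z\in Z$ contains the index $\theta(P)$ of a deep prefix. Put two deep prefixes in the same *group* if no such interval lies between their indices. Let $g_a$ be the number of groups.

For one group, let $\theta$ be the index of any member, and define
$$\alpha=\max\{\lambda_z:z\in Z,\ \rho_z<\theta\},\qquad \beta=\min\{\rho_z:z\in Z,\ \lambda_z>\theta\}.$$
If the corresponding set is empty, take $\alpha=0$ or $\beta=M+1$, with $B_a(0)=B_a(M+1)=\emptyset$. Put
$$F=\{i\in\Sigma_a:\alpha<\lambda_i\le\theta\},\qquad F'=\{i\in\Sigma_a:\theta\le\rho_i<\beta\}.$$
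Both sets avoid $Z$, so they lie in $U$. An interval of $Z$ separates any two groups. Hence the sets $F$ of different groups are disjoint, and so are the sets $F'$.

We claim that every member $P$ of the group satisfies
$$P\cap\Sigma_a\subseteq F\cup F'\cup B_a(\alpha)\cup B_a(\beta).$$
An element $i\in P\cap\Sigma_a$ outside $F\cup F'$ has $\lambda_i\le\alpha$ or $\rho_i\ge\beta$. By symmetry assume the former, and let $z$ attain $\alpha$. If $i\notin B_a(\alpha)$, then $\lambda_i<\alpha<\theta(P)$, and:

- $i$ precedes $z$ at $\lambda_i$, since $z\notin B_a(\lambda_i)$;
- $z$ precedes $i$ at $\alpha$, since $z\in B_a(\alpha)$;
- $i$ precedes $z$ at $\theta(P)$, since $z\notin P$.

This contradicts single crossing and proves the claim. With (3), it gives

$$q(U_a)\le 2|A\cap U\cap\Sigma_a|+10g_a.\tag{5}$$

*Number of groups.* Choose a member $P$ of each group at $a$. If $a$ is the last shell at which $P$ is deep, charge the group to $P$. Otherwise, charge it to an element of $A\cap P\cap\Sigma_{a+1}$, which exists because $A$ meets $I_{a+1}(\theta(P))$.

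Each prefix is charged at most once. Suppose that two groups at $a$ charge the same element $y$, and let the interval of $z\in Z$ separate them. Then $y$ precedes $z$ at an index on each side of $\lambda_z$, and hence at $\lambda_z$. This puts $y$ in $B_a(\lambda_z)\subseteq\Sigma_a$, a contradiction. Therefore
$$\sum_a g_a\le j+|A\cap U|.$$
Substituting this and (5) into (4) completes the proof. □

**Theorem 1.** *If all ranges are equal, one sleep schedule is $(192k+1024,\,k)$-universal for every $k\ge1$. It can be computed in polynomial time.*

**Proof.** Let $r$ be the range. Divide the plane into half-open squares of side $r/\sqrt2$, and let $X$ be the set of sensors in one square. A point in the square sees all of $X$, which is a prefix under any order. Every other point lies on or beyond one of the four side lines. Consider the points on or above the top line.

Choose one such point for each distinct nonempty set $S(t)\cap X$. Sort these points by abscissa as $t_1,t_2,\dots$, and write $P_\theta=S(t_\theta)\cap X$. Let $<_0$ sort $X$ by abscissa. Obtain $<_\theta$ from $<_{\theta-1}$ by moving $P_\theta$ to the front, keeping the relative order inside $P_\theta$ and inside its complement.

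We show that these orders are single-crossing. Let $i<_0i'$ and $\theta<\theta'$, and suppose that $i'$ sees $t_\theta$ and $i$ sees $t_{\theta'}$. Denote the coordinates of sensors and points by $x,y$ with the corresponding subscripts. Since $\phi(u)=\sqrt{r^2-u^2}$ is concave,

$$\begin{aligned}
\phi(x_\theta-x_i)+\phi(x_{\theta'}-x_{i'})
&\ge\phi(x_\theta-x_{i'})+\phi(x_{\theta'}-x_i)\\
&\ge (y_\theta-y_i)+(y_{\theta'}-y_{i'}).
\end{aligned}$$

Both height differences are nonnegative, so $i$ sees $t_\theta$ or $i'$ sees $t_{\theta'}$. Thus, once $i'$ has overtaken $i$, it is never overtaken by $i$.

Run PeelShells with $q=p/4$ for each square and each of the four directions. Let $A$ be the union of the outputs. Then $\Pr[i\in A]\le p_i$.

Given $J$, let $j_X$ be the number of its targets whose views meet $X$. Assign each of these targets to an applicable direction. Applying Lemma 2 four times gives
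$$p(S(J)\cap X)\le192|A\cap S(J)\cap X|+64j_X.$$
A disk of radius $r$ meets at most 16 squares. Summing over the squares gives (2) with $\kappa=192$ and $\mu=1024$, and Lemma 1 applies.

There are $O(n^2)$ views, and each distribution in Step 4 has polynomial support. Laying these distributions along the same time axis produces the schedule in polynomial time. □

### 4.3 General Case: Arbitrary Ranges

We will split every set $S(J)$ into two parts. The first has a short description and is handled by a union bound. The second consists of cliques of a fixed sparse graph and is handled by local repairs.

Choose a representative point for each view. After slightly enlarging and perturbing the disks, we may assume that they are in general position, that the representatives keep their views, and that no representative lies on a circle. From now on, targets are representatives.

Sensor $i$ sees $t$ exactly when $|o_i|^2-r_i^2-2\,o_i\cdot t\le-|t|^2$. Thus a view is the set of planes below a point in $\mathbb R^3$, or dually the set of points in a halfspace. The *trace* of a set on $X$ is its intersection with $X$. We use four known facts.

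**(F1)** The views have at most $|X|^2$ nonempty traces on $X$.

**(F2)** There is an absolute integer $C$ such that, for every $X\subseteq S$ and integer $s\ge1$, there are subsets of $X$, called *cells*, with these properties. Each has size at most $Cs$, their total size is at most $C|X|$, and every nonempty trace of a view with at most $s$ elements lies in a cell. This is Matoušek's shallow cutting lemma in $\mathbb R^3$ [18], [14, Lemma 1.1], with conflict lists as cells. For $s\ge|X|$, take the single cell $X$.

**(F3)** Unions of $j$ halfspaces in $\mathbb R^3$ have VC-dimension at most $4j$ [19] (see also [20]). By Sauer's lemma, for any $0<z\le1$ the unions of $j$ views have at most
$$\sum_{i\le4j}\binom{|Q|}{i}\le z^{-4j}e^{z|Q|}$$
traces on a set $Q$.

**(F4)** A sum $Y$ of independent 0/1 variables with mean $m$ satisfies $\Pr[Y\le m/2-u]\le e^{-u}$. This is Markov's inequality for $e^{-Y}$.

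Let $\Lambda$ be the larger of $\lfloor\log n\rfloor+1$ and a sufficiently large absolute integer. Put
$$d=2C\Lambda^3,\qquad\sigma=d\Lambda^3.$$
We choose the constant so that $\Lambda\ge48$ and $\ln(dn+1)\le\Lambda$.

**Lemma 3 (after Chan [13]).** *Every $S'\subseteq S$ has a partition into at most $\Lambda$ classes and a family $\mathcal D$ of nonempty subsets with the following properties.*

1. *Each sensor lies in at most $d$ members of $\mathcal D$.*
2. *If a view $V$ has at least two elements in a class $Y$, then some $Z\in\mathcal D$ satisfies $V\cap Y\subseteq Z$ and $|Z|\le2C|Z\cap V|$.*

**Proof.** Let $X_0$ be the set of sensors not yet classified, and put $s_a=2^{\Lambda-a}$. For $a=0,\dots,\Lambda-1$, take the cells of (F2) for $X_a$ and $s_a$. Let $X_{a+1}$ consist of the elements of $X_a$ that lie in at most $2C\Lambda$ of these cells. Add to $\mathcal D$ the nonempty traces of the cells on $X_{a+1}$.

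Each step removes at most $|X_0|/(2\Lambda)$ elements, so $|X_\Lambda|\ge|X_0|/2$. Make $X_\Lambda$ a class and repeat. There are at most $\Lambda$ rounds, which proves the first property.

If $|V\cap X_\Lambda|\ge2$, then $|V\cap X_\Lambda|>s_\Lambda$, whereas $|V\cap X_0|\le s_0$. Hence some $a$ has $|V\cap X_a|\le s_a$ and $|V\cap X_{a+1}|>s_a/2$. Take a cell containing $V\cap X_a$. Its trace on $X_{a+1}$ is the required $Z$. □

Define a graph $G$ on $S'$ as follows. Join two sensors of classes $Y,Y'$, possibly equal, if they belong to a common view that has at most $2\sigma$ elements in $Y\cup Y'$.

For any $X\subseteq S'$, apply (F2) with $s=2\sigma$ to each set $X\cap(Y\cup Y')$. This shows that $X$ spans at most $C^2\sigma\Lambda^2|X|$ edges. We can therefore order $S'$ so that every sensor has at most $\Delta=2C^2\sigma\Lambda^2$ earlier neighbors. Let $N_i$ consist of $i$ and its earlier neighbors.

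A *piece* is a set obtained from a view by removing at most five views.

**Lemma 4.** *The set $S(J)$ is a disjoint union of at most $|J|$ pieces, each contained in the view of a target of $J$.*

**Proof.** We may assume that the targets are distinct. Join two of them if some closed disk contains these two and no other. This is a subgraph of a Delaunay triangulation, so some target $t$ has at most five neighbors.

Suppose that the disk of a sensor contains $t$ and another target. Shrink it toward $t$ until no other target is in its interior and some target $t'$ is on its boundary. Then shrink it slightly toward $t'$. The result contains just $t$ and $t'$, so the sensor sees a neighbor of $t$.

Hence $S(t)\setminus S(J\setminus\{t\})$ is a piece. Remove $t$ and use induction. □

By (F1), the pieces have at most $M_0=((\Delta+1)^2+1)^6$ traces on $N_i$. Put $u_0=\ln(4\Lambda M_0)$, which is $O(\log\Lambda)$.

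**SampleRepair Algorithm**

**Input:** the sensors and the weights $p_i$.
**Output:** a random set $A$.

**Begin**

1. If $p_i\ge1/\Lambda$, set $w_i=p_i$. Otherwise, independently set $w_i=1/\Lambda$ with probability $\Lambda p_i$, and $w_i=0$ with the remaining probability.
2. Construct $\mathcal D$, $G$, and the sets $N_i$ for $S'=\{i:w_i>0\}$.
3. Put each $i\in S'$ into a set $H$ independently with probability $w_i/4$.
4. Call $i\in S'$ *forced* if some piece $F$ has $|H\cap F\cap N_i|\le w(F\cap N_i)/8-u_0$.
5. Output the union $A$ of $H$ and the forced sensors.

**End**

**Theorem 2.** *There is an absolute constant $c$ such that, for any $n\ge4$ sensors with arbitrary ranges, one sleep schedule is $(K,k)$-universal for all $k\ge1$ and all $K\ge64k+c\log\log n$.*

**Proof.** Given $w$, fact (F4) shows that $i\in S'$ is forced with probability at most $1/(4\Lambda)\le w_i/4$. The mean of $w_i$ is $p_i$, so

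$$\Pr[i\in A]\le p_i/2.\tag{6}$$

Let $J$ have $j\ge1$ targets, and write $U=S(J)\cap S'$.

*The first sample.* Apply (F4) to $\Lambda$ times the random part of $w(U)$. The inequality

$$w(U)\ge p(S(J))/2-4j\tag{7}$$

fails with probability at most $e^{-4\Lambda j}$. There are at most $(n^2+1)^j\le4^{\Lambda j}$ unions of $j$ views. Summing over $j$, we find that (7) holds for all $J$ with probability at least $7/8$.

Now fix $w$. Let $Q=Q(U)$ be the union of the sets $Z\in\mathcal D$ with
$$|Z\cap U|>\sigma\quad\text{and}\quad|Z|\le2C|Z\cap U|.$$
Since $\sum_Z|Z\cap U|\le d|U|$, there are at most $|U|/\Lambda^3$ such sets, and $|Q|\le2Cd|U|$.

*The part outside $Q$.* Let $V$ be the view of a target of $J$. If $V$ has more than $\sigma$ elements in a class, Lemma 3 puts all of them in $Q$. Hence $(V\cap S')\setminus Q$ is a clique of $G$.

Let $F$ be one of the pieces of Lemma 4, and consider the clique $P=(F\cap S')\setminus Q$. We claim that
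$$|A\cap F|\ge w(P)/8-u_0.$$
This is clear if all of $P$ is forced. Otherwise, let $i$ be its last unforced element. The elements of $P$ up to $i$ lie in $F\cap N_i$, which contains more than $w(F\cap N_i)/8-u_0$ elements of $H$. The later elements of $P$ lie outside $N_i$, belong to $A$, and have weight at most 1 each. This proves the claim.

Summing over the disjoint pieces, we obtain for every outcome

$$|A\cap U|\ge w(U\setminus Q)/8-u_0j.\tag{8}$$

*The part inside $Q$.* Fix $j$ and $\nu=|U|\ge1$. Since $|\mathcal D|\le dn$, the number of possible sets $Q$ is at most
$$(dn+1)^{\nu/\Lambda^3}\le e^{\nu/\Lambda^2}.$$
For each of them, (F3) with $z=1/(2Cd\Lambda^2)$ leaves at most $z^{-4j}e^{\nu/\Lambda^2}$ possibilities for $U\cap Q$. None of these sets depends on $H$.

Put $u_1=4\ln(1/z)+\ln(16\Lambda^2)$, which is $O(\log\Lambda)$. By (F4), the inequality

$$|H\cap U\cap Q|\ge w(U\cap Q)/8-3|U|/\Lambda^2-u_1j\tag{9}$$

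holds for all $J$, except with probability at most
$$\sum_{\nu\ge1}e^{-\nu/\Lambda^2}\sum_{j\ge1}(16\Lambda^2)^{-j}\le\frac18.$$

*Conclusion.* Add (8) and (9), and use $|U|\le\Lambda w(U)$ and $\Lambda\ge48$. This gives
$$2|A\cap U|\ge w(U)/16-(u_0+u_1)j.$$
Together with (7), it yields (2) with $\kappa=64$ and $\mu=32(u_0+u_1)+8=O(\log\log n)$.

Condition on the event that (7) and (9) hold for all $J$. It has probability at least $3/4$, so by (6) the conditional marginals are at most $p_i$. Lemma 1 finishes the proof. □

Theorem 2 asserts existence only, since we give no efficient test for the conditioning event.

### 4.4 Lifetime and Data Forwarding

In the full model of [1], sensor $i$ has energy $E_i$, a watcher produces data at rate $R$, and sensing one unit costs $e^S$. Their linear program maximizes the lifetime over watching times $x_{ij}$ and data flows $f_{ij}$ to the BS. Each sensor pays for sensing, sending, and receiving.

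**Theorem 3.** *Take the schedule of Theorem 1 or 2 and a pair $K,k$ allowed by that theorem.*

1. *Suppose that $b_i\le L$ for all $i$. The schedule $k$-serves every target set whose maximal lifetime with $k$ watchers is at least $(K/k)L$.*
2. *Let $b_i=E_i/(e^SR)$. Suppose that any two sensors seeing a common point can communicate directly, at a cost of at most $\gamma e^S$ per unit to each. Let the linear program of [1] for $T$, with $K$ watchers, have value at least $L$. Then the schedule, compressed in time by the factor $2+2\gamma$, watches $T$ with $k$ sensors per target, and all data can be delivered within the energy reserves. The routes may depend on $T$.*

**Proof.** In the first case, the total battery of $S(J)$ is at least $k|J|\cdot(K/k)L$. Since $p_i=b_i/L$, condition (1) holds, and Lemma 1 applies.

In the second case, scale a solution $x,f$ to value $L$. We have $\sum_jx_{ij}\le\min(L,b_i)$, so (1) holds again. Under the uncompressed schedule, target $j$ produces $kRL$ units of data. Its watchers hand $(k/K)Rx_{ij}$ of these units to sensor $i$, and the data then follow the flow $(k/K)f$.

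Sensor $i$ spends at most $E_i$ on sensing, $\gamma E_i$ on handing data over, $\gamma E_i$ on accepting them, and $E_i$ on forwarding. Compression divides all these costs by $2+2\gamma$. □

Under the assumption of the first part, ignorance of the targets therefore costs a constant factor in lifetime for equal ranges, and a factor $O(1+(\log\log n)/k)$ in general.

## 5 Examples

### 5.1 A Numeric Example

Take four sensors with range 1 and battery 1, and let $L=2$. Sensors 1 and 2 are at the origin, sensor 3 is at $(-1.5,0)$, and sensor 4 is at $(1.5,0)$. Targets at $(-0.75,0)$ and $(0.75,0)$ have views $\{1,2,3\}$ and $\{1,2,4\}$.

The sessions $\{1,3,4\}$ and $\{2\}$ keep both targets in sight of an awake sensor. They do not serve them, because sensor 2 cannot watch both.

The sessions $\{1,3\}$ and $\{2,4\}$ serve both targets. In fact they are $(1,1)$-universal. By (1), a nonempty feasible set is either one target seen by sensors 1 and 2, or two targets with the views above.

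### 5.2 A Worst-Case Family

We build many targets that share a small common set of sensors and also have sensors of their own. Every sleep schedule will, at some moment, leave too many of them with only the common sensors.

Define sequences of steps recursively. The sequence $\pi_0$ is a single *fork*. The sequence $\pi_g$ consists of two copies of $\pi_{g-1}$ followed by a *gate*. If this gate has position $e$, let $a(e)$ be the first position of the second copy.

Fix $h\ge16$. The sequence $\pi_h$ has $2^h$ forks and $2^h-1$ gates. Put $\Gamma=2^{2^h+2h+4}$. A *word* assigns letters to an initial segment of $\pi_h$, from $\{1,\dots,\Gamma\}$ at forks and from $\{0,1\}$ at gates.

There is one sensor for each word that ends at a gate with the letter 1. There is one *site* $(\omega,x)$ for each full-length word $\omega$ and fork position $x$.

**Lemma 5.** *For every $\eta>0$, the sensors and sites can be placed in the plane, with ranges in $[1-\eta,1]$, so that a sensor $v$ of length $e$ sees $(\omega,x)$ exactly when either*

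- *$e<x$, or*
- *$v$ is a prefix of $\omega$ and $a(e)\le x<e$.*

**Proof.** Let $s_e=\delta^{5^e}$ for a sufficiently small $\delta>0$. Give each word $v$ the angle $\varphi_v=\sum_\ell v_\ell s_\ell\in[0,1]$. For a sensor $v$ of length $e$, the difference $|\varphi_\omega-\varphi_v|$ is at most $2\Gamma s_e^5$ if $v$ is a prefix of $\omega$, and at least $s_e/2$ otherwise. Define
$$\Phi=s_e^{-4}\bigl(1-\cos(\varphi_\omega-\varphi_v)\bigr)+s_{a(e)}^{-1}-1.$$
There are three cases.

1. If $e<x$, then $\Phi\le2s_e^{-4}+s_e^{-1}<s_e^{-5}\le s_x^{-1}$.
2. If $e>x$ and $v$ is not a prefix of $\omega$, then $\Phi\ge s_e^{-2}/16>s_x^{-1}$.
3. If $e>x$ and $v$ is a prefix of $\omega$, then $s_{a(e)}^{-1}-1\le\Phi<s_{a(e)}^{-1}$. Hence $\Phi<s_x^{-1}$ when $x\ge a(e)$, and $\Phi>s_x^{-1}$ otherwise.

In polar coordinates, put the sensor at $(\varepsilon s_e^{-4},\varphi_v)$ and the site at $(1-\varepsilon s_x^{-1},\varphi_\omega)$. Give the sensor the range $1-\varepsilon(s_e^{-4}+s_{a(e)}^{-1}-1)$.

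Their distance minus this range is $\varepsilon(\Phi-s_x^{-1})+O(\varepsilon^2)$. There are finitely many pairs and all the inequalities are strict, so a sufficiently small $\varepsilon$ works. □

Call the sensors of the first kind in Lemma 5 the *common* sensors of $x$, and those of the second kind the *own* sensors of $(\omega,x)$. A site has at most $h$ own sensors.

**Theorem 4.** *For every $\eta>0$ and all sufficiently large $n$, there are $n$ sensors with ranges in $[1-\eta,1]$ and batteries $L/2$ that have no $(K,1)$-universal sleep schedule for*
$$K=\left\lfloor\frac{\log\log n-1}{32}\right\rfloor.$$
*Consequently, for $1\le k\le n$, the least $K$ that can be guaranteed for all systems of $n$ sensors is $\Theta(k+\log\log n)$.*

**Proof.** Use Lemma 5 with $h=16K$. The number of sensors is at most
$$2^h\,2^{2^h}\,\Gamma^{2^h}\le2^{2^{2h+1}}\le n.$$
Add distant sensors to reach $n$. Fix any sleep schedule and rescale time to $[0,1]$. Each sensor is then asleep on a set of measure at least $1/2$.

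Consider a copy of $\pi_g$ inside $\pi_h$, a word $\omega$, and a time $\tau$. For each fork $x$ of the copy, look at the own sensors of $(\omega,x)$ whose gates belong to the copy. Give $x$ their number as its score if they are all asleep at $\tau$, and $-\infty$ otherwise. Let $f(\tau)$ be the highest score. It depends only on the letters up to the end of the copy.

We choose each gate letter as a function of the preceding letters so that, whatever the fork letters are,

$$f\ge0\quad\text{and}\quad\int_0^1f\ge g/4.\tag{10}$$

For $g=0$ we have $f=0$. For $g\ge1$, let $f_1,f_2$ be the functions of the two subcopies. They are integer-valued and satisfy (10) with $g-1$.

If $f_1>f_2$ on a set of measure at least $1/4$, choose the letter 0. Then $f=\max(f_1,f_2)$, so $\int f\ge\int f_2+1/4$.

Otherwise choose the letter 1. The resulting sensor is an own sensor for the forks of the second subcopy only. Thus $f=f_1$ when it is awake, and $f=\max(f_1,f_2+1)$ when it sleeps. It sleeps while $f_2\ge f_1$ on a set of measure at least $1/4$. Hence $\int f\ge\int f_1+1/4$, and (10) follows.

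For the whole sequence $\pi_h$ we have $f\le h$. By (10), $f\ge h/8=2K$ on a set of measure at least $1/8$, for every choice of fork letters. Averaging gives a time $\tau$ and a fork $x$ with the following property. For at least a fraction $2^{-h-3}$ of the choices, the site $(\omega,x)$ has at least $2K$ own sensors, all asleep at $\tau$.

Suppose that $x$ is the $s$th fork. These choices include at least $\Gamma^s2^{-h-3}$ different sequences of the first $s$ fork letters. Place one target at a corresponding site for each sequence.

An own sensor has length greater than $x$ and so determines the first $s$ fork letters. The targets therefore have disjoint sets of own sensors. Each target can be watched by $K$ of them in the first half of the horizon and by $K$ others in the second half. The target set is thus $K$-feasible.

At time $\tau$, however, only the common sensors of $x$ can watch these targets. Their number is at most
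$$2^h\,2^{2^h}\,\Gamma^{s-1}<\Gamma^s2^{-h-3},$$
which is fewer than the number of targets. The schedule is not $(K,1)$-universal.

For the last statement, a $(K,k)$-universal schedule is also $(K',1)$-universal for every $K'\ge K$. Moreover, $K\ge k$ is necessary, as shown by one target seen by exactly $K$ sensors with battery $L$. Theorem 2 supplies the matching upper bound. □

The targets in this proof could be watched by one sensor each for time $KL$. Hence the factor $O(\log\log n)$ in the first part of Theorem 3 is also optimal for $k=1$.

## 6 Conclusions

For disk ranges in the plane and a given horizon, the waking times of a surveillance system can be chosen without knowing the targets. The required redundancy is $\Theta(k)$ when the ranges are equal. It is $\Theta(k+\log\log n)$ in the worst case when they differ, however slightly.

We have not optimized the constants. It remains open whether $K=(1+o(1))k$ is attainable for equal ranges as $k$ grows, uniformly in $n$, and whether the schedule of Theorem 2 can be constructed in polynomial time.
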